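\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eloc}{\varepsilon_{\mathrm{loc}}}
\newcommand{\eprop}{\varepsilon_{\mathrm{prop}}}

\title{A First-Moment Proof of Inference-Time Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little is needed to prove that weak judges can be combined into a reliable
selector? Sunkaraneni, Beneventano, Neumarker, Poggio, and Galanti showed that a
committee with \(k\) proposals, \(m\) critic calls per proposal, and \(r\) votes
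per pair has selection error at most \(k^2(1-\beta)^m e^{-2r\sigma^2}\), where
\(\beta\) and \(\sigma\) are the critic and comparator edges. We prove their
theorem, for the same protocol and hypotheses, by computing the mean of one
nonnegative \emph{weight}. The identity \((1-2\sigma)(1+2\sigma)=1-4\sigma^2\)
shows both that the weight is small on average and that it is large whenever
selection fails. Markov's inequality then finishes the proof, with no appeal to
Hoeffding's inequality. The end-to-end guarantee follows by induction on rank.
As a separate supplement, we show that for \(k\geq3\) the best possible
replacement for the factor \(k^2\) is \(k-2\).
\end{abstract}

\section{Introduction}

A committee that holds a correct candidate can still choose a wrong one. Its
critics may let a bad candidate through, and its comparators may then vote for
it. The main theorem of Sunkaraneni et al.~\cite[Theorem~2]{source} says that
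repetition makes this exponentially unlikely, and their Corollary~2 carries the
bound along a whole reasoning trajectory. This paper asks:
\begin{center}
\textit{Can the amplification theorem be read off from a single expectation?}
\end{center}

The original proof works with tail probabilities. For each pair of a good and a
bad candidate, it bounds the error of the majority by Hoeffding's inequality and
multiplies by the chance that the bad candidate survives. It then takes a union
bound over pairs and estimates the tournament scores of the two classes. A
separate cumulative-error lemma handles the trajectory. The exponential decay
in \(r\) is imported from Hoeffding's inequality~\cite{hoeffding}, whose usual
proof requires a convexity bound, a second-derivative estimate, and the
optimization of a parameter.

We work with one mean instead. Give every good--bad pair a weight, initially one.
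A rejection sets the weight to zero, a correct vote multiplies it by
\(1-2\sigma\), and a wrong vote multiplies it by \(1+2\sigma\). The number
\(\rho=1-4\sigma^2\) now appears twice: it bounds the mean effect of \emph{one}
vote, and it equals the combined effect of \emph{two} opposite votes. A surviving
pair therefore has mean weight at most \(\rho^{r}\), but it has weight at least
\(\rho^{r/2}\) if the bad candidate wins the vote. The ratio of these two numbers
is the decay in the theorem.

{\bf Contributions.\enspace}
\begin{enumerate}[leftmargin=2em,label=(\roman*),nosep]
\item \textbf{We give a short, self-contained proof of the local theorem.}
It uses only Markov's inequality and \(1-t\leq e^{-t}\), and it has no lemmas
(Theorem~\ref{thm:local}).
\item \textbf{We derive the global bound directly.}
An induction on rank takes the place of the cumulative-error lemma
(Corollary~\ref{cor:global}).
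\item \textbf{We determine the best prefactor.}
For \(k\geq3\) it is \(k-2\) (Proposition~\ref{prop:sharp}). This uses a known
tournament count, which we reprove, and plays no part in (i) or (ii).
\end{enumerate}

\section{Related Work}

{\bf Amplification by tournaments and verifiers.\enspace}
The model and the theorem are due to Sunkaraneni et al.~\cite{source}, and theirs
is the only earlier proof we know. Chen et al.~\cite[Theorem~2.3]{chen} had
obtained the same exponential dependence on the comparator edge for a knockout
tournament without critics. Balcan et al.~\cite{balcan} amplify weak generators
step by step with a learned verifier. We keep the protocol of~\cite{source} and
change only its analysis.

{\bf Products of per-vote factors.\enspace}
The weight of a pair is the capital of a gambler who stakes a fixed fraction on
each vote, as in Kelly~\cite{kelly}. Up to normalization it is the exponential
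used in Chernoff's method~\cite{chernoff}, and the factor \(\sqrt{1-4\sigma^2}\)
per vote is familiar from AdaBoost~\cite{adaboost}. For identically distributed
votes, that factor also comes from the textbook count of vote
sequences~\cite[Section~10.2]{sipser}, which we borrow for
Proposition~\ref{prop:sharp}. The device is thus classical. We apply it to the
whole committee step, so that the critics, the votes, and all pairs enter one
expectation.

{\bf Copeland winners.\enspace}
If every good candidate beats every bad one, a candidate with the most wins is
good. Both~\cite{source} and Hanneke et al.~\cite[Lemma~2]{hanneke} show this by
estimating scores. We use the observation behind Landau's theorem on
kings~\cite{landau}: nobody can beat both a top scorer and everyone that the top
scorer beats. A quantitative version appears
in~\cite[Remark~3.4 and Lemma~D.1]{baselines}: a bad candidate can win against
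\(g\) good ones only if at least \(g/2\) good--bad pairs are misjudged. That count
is the combinatorial input to Proposition~\ref{prop:sharp}.

\section{Committee Search}

We recall the setting of~\cite{source}.

\begin{definition}[Valid-state system]
An input \(x\) determines a countable set of states, a start state, and actions
that move from one state to another. Some states are \emph{valid}, the start state
among them. Some valid states are \emph{terminal}, and each of these yields an
output that passes the final verifier \(R_x\). Every valid state has a \emph{rank}
in \(\{0,\ldots,L_x\}\), which is zero exactly when the state is terminal.
\end{definition}

An action at a valid nonterminal state is \emph{progressing-sound}, or
\emph{sound} for short, if it leads to a valid state of smaller rank.

{\bf Committee protocol.\enspace}
Fix integers \(k\geq1\), \(m\geq0\), and odd \(r\geq1\). One step of
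\(\Pi_{k,m,r}\) begins with a \emph{pool} of \(k\) proposed actions, in which
repeated actions count as different candidates. A candidate \emph{survives} if none
of its \(m\) critic calls rejects it. Any two survivors are compared by \(r\)
votes, and the one with more votes \emph{beats} the other. The step applies a
Copeland winner, that is, a survivor that beats the most others, with ties broken
by any rule. The run stops at a terminal state, or unsuccessfully if a step has no
survivor.

A step \emph{fails} if it does not apply a sound action. At a reachable valid
nonterminal state \(s\), write \(\eloc(s)\) for the probability that the step fails
and \(\eprop(k;s)\) for the probability that the pool has no sound candidate. All
probabilities concerning a step are conditional on the history leading to it.

\begin{assumption}[Local identifiability at \(s\)]
\label{ass:id}
There are \(\beta\in[0,1]\) and \(\sigma\in[0,\tfrac12]\) such that, given the
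pool:
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2em]
\item sound candidates are never rejected;
\item the \(m\) critic calls on an unsound candidate are independent, and each
rejects with probability at least \(\beta\); and
\item given also the critics' verdicts, the \(r\) votes on a surviving
sound--unsound pair are independent, and each goes to the sound candidate with
probability at least \(\tfrac12+\sigma\).
\end{enumerate}
\end{assumption}

These are the hypotheses of~\cite[Theorem~2]{source}, without the running-time
requirement, which the bound does not use. The conditioning in (iii) is what
their fresh comparator randomness provides. Calls need not be identically
distributed, and nothing is assumed about dependence between different
candidates or between different pairs.

\section{Local-to-Global Amplification from One Weight}

The following statement contains all of~\cite[Theorem~2]{source}.

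\begin{restatable}[Local error decomposition]{theorem}{localthm}
\label{thm:local}
Under Assumption~\ref{ass:id},
\[
\eloc(s)-\eprop(k;s)
\;\leq\; k^2(1-\beta)^m(1-4\sigma^2)^{r/2}
\;\leq\; k^2(1-\beta)^m e^{-2r\sigma^2}
\;\leq\; k^2e^{-\beta m-2r\sigma^2}.
\]
When the proposals are independent and each is sound with probability at least
\(\alpha\), we also have \(\eprop(k;s)\leq(1-\alpha)^k\leq e^{-\alpha k}\).
\end{restatable}

Let \(W\) be the total weight of all sound--unsound pairs, and let
\(\rho=1-4\sigma^2\). The proof, in Appendix~\ref{app:local}, consists of two
observations about a pool with a sound candidate:
\[
\Ebb[W]\leq
\underbrace{k^2}_{\text{pairs}}\;
\underbrace{(1-\beta)^m}_{\text{critics}}\;
\underbrace{\rho^{r}}_{\text{votes}},
\qquad\text{and}\qquad
W\geq\rho^{r/2}\ \text{ whenever the step fails.}
\]
The first is a product of means, and the second involves no probability.

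For a whole run, let \(\mathrm{err}_x(k,m,r)\) be the probability that
\(\Pi_{k,m,r}\) does not return an output passing \(R_x\). We
recover~\cite[Corollary~2]{source}.

\begin{restatable}[Global amplification bound]{corollary}{globalcor}
\label{cor:global}
Suppose that at every reachable valid nonterminal state \(s\),
Assumption~\ref{ass:id} holds with the same \(\beta,\sigma\), and
\(\eprop(k;s)\leq\eprop(k)\). Put
\(\eps=\eprop(k)+k^2e^{-\beta m-2r\sigma^2}\). Then
\(\mathrm{err}_x(k,m,r)\leq L_x\eps\). In particular, \(L_x\eps\leq\delta\)
guarantees success with probability at least \(1-\delta\).
\end{restatable}

{\bf Coverage and blind spots.\enspace}
The coverage estimates of~\cite{source} need no simplification, and we recall them
for completeness. If the proposals are independent given a latent variable \(Z\),
and the \(j\)th is sound with probability \(q_j(Z)\), then
\[
\eprop(k;s)=\Ebb\Big[\prod_{j=1}^k\bigl(1-q_j(Z)\bigr)\Big].
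\]
Cycling through a portfolio \(P\), one of whose members succeeds with probability
at least \(\alpha_0\), makes this at most \((1-\alpha_0)^{\lfloor k/|P|\rfloor}\).
If instead every \(q_j\) equals \(q\), it splits as \(B_s+R_k(s)\). Here
\(B_s=\Pbb(q(Z)=0)\) is the blind-spot floor, and
\(R_k(s)=\Ebb[(1-q(Z))^k\mathbf 1\{q(Z)>0\}]\) tends to zero by bounded
convergence. Taking \(\eprop(k)=\sup_sB_s+\sup_sR_k(s)\) in
Corollary~\ref{cor:global} gives the three-term bound
of~\cite[Section~6]{source}.

\section{Pool Width and the Optimal Prefactor}

Sunkaraneni et al.\ note that the factor \(k^2\) is conservative. Its best
replacement can be found exactly.

\begin{restatable}[Optimal prefactor]{proposition}{sharpprop}
\label{prop:sharp}
Let \(k\geq3\). Under Assumption~\ref{ass:id},
\[
\eloc(s)\leq\eprop(k;s)+(k-2)(1-\beta)^m(1-4\sigma^2)^{r/2}.
\]
Conversely, let ties go to the lowest index. For every \(c<k-2\), some instance
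satisfying Assumption~\ref{ass:id} with \(\beta,\sigma>0\) has
\(\eloc(s)>\eprop(k;s)+c(1-\beta)^me^{-2r\sigma^2}\).
\end{restatable}

The worst-case cost of a wider pool is therefore linear. The extremal pool has two
sound candidates, and any one of the other \(k-2\) can win a three-way tie if it
alone gets past the critics. The proof is in Appendix~\ref{app:sharp}.

\section{Discussion and Limitations}

Table~\ref{tab:compare} sets the two proofs side by side. The original is not
long, and ours shares its starting point, namely that a selection failure requires
an unsound survivor to beat a sound candidate. The main saving is that the shorter
argument also proves the exponential decay, which the original imports.

\begin{table}[h]
\centering
\small
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof in~\cite{source} & Proof here\\
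\midrule
Decay in \(r\) & Hoeffding's inequality & \((1-2\sigma)(1+2\sigma)=1-4\sigma^2\)\\
Combining pairs & a tail bound per pair, then a union bound & one mean\\
Copeland winner & score estimates for both classes & one inclusion\\
Many steps & a lemma with a filtration and a union bound & induction on rank\\
\bottomrule
\end{tabular}
\end{table}

Little remains to be removed. With \(k=2\) and \(m=0\), the theorem is an
exponential bound for majority vote. With a perfect comparator, \(m=0\), and
\(r\to\infty\), it is the fact about Copeland winners. Every proof must establish
both, and ours spends two displayed lines on the first and one sentence on the
second.

Our claims concern the amplification theorem and its global form. We do not revisit
the separation results or the experiments of~\cite{source}, and we bypass their
cumulative-error lemma, which also permits random per-step bounds. The lower bound
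in Proposition~\ref{prop:sharp} correlates the votes on different pairs, as the
hypotheses allow. We do not determine the best prefactor when different pairs are
judged independently.

\appendix

\section{Proofs and Extensions}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\localthm*

\begin{proof}
Put \(\rho=(1-2\sigma)(1+2\sigma)\). We may assume \(\rho>0\), since the case
\(\sigma=\tfrac12\) follows by letting \(\sigma\uparrow\tfrac12\). Condition on a
pool that has a sound candidate. For sound \(a\) and unsound \(b\), let
\(W_{ab}=0\) if \(b\) is rejected, and otherwise let
\(W_{ab}=(1-2\sigma)^{i}(1+2\sigma)^{r-i}\), where \(i\) of the pair's votes go
to \(a\). Let \(W=\sum_{a,b}W_{ab}\).

Each \(b\) survives with probability at most \((1-\beta)^m\). Given the verdicts,
the votes on a surviving pair contribute \(r\) independent positive factors, each
with mean at most
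\[
(\tfrac12+\sigma)(1-2\sigma)+(\tfrac12-\sigma)(1+2\sigma)=\rho .
\]
Hence \(\Ebb[W]\leq k^2(1-\beta)^m\rho^r\).

Sound candidates survive, so a failed step has an unsound winner \(w\). Then some
unsound survivor \(b\) beats some sound \(a\), for otherwise a sound candidate
would beat \(w\) and everyone \(w\) beats, and so outscore \(w\). This pair has
\(i\leq r/2\), and therefore
\[
W\geq W_{ab}=\rho^{i}(1+2\sigma)^{r-2i}\geq\rho^{r/2}.
\]
By Markov's inequality, the step fails with probability at most
\(k^2(1-\beta)^m\rho^{r/2}\).

The remaining pools have total probability \(\eprop(k;s)\), which is at most
\((1-\alpha)^k\) under the hypothesis on the proposals. The exponential forms
follow from \(1-t\leq e^{-t}\).
\end{proof}

Independence served only to multiply means of nonnegative factors. It is
therefore enough that each call keep its edge conditional on the earlier calls
for the same candidate or pair, since the factors can then be averaged out one at
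a time, from last to first.

\subsection{Proof of Corollary~\ref{cor:global}}

\globalcor*

\begin{proof}
We show by induction on \(d\) that, after any history ending in a valid state of
rank at most \(d\), the run is unsuccessful with probability at most \(d\eps\). At
a terminal state this probability is zero, which covers \(d=0\). At any other such
state, Theorem~\ref{thm:local} says that the next step reaches a valid state of
rank at most \(d-1\) except with probability \(\eps\). The total is then at most
\(\eps+(d-1)\eps\). Now take the start state and \(d=L_x\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\sharpprop*

\begin{proof}
Write \(t=(1-\beta)^m\) and \(\rho=1-4\sigma^2\).

\emph{Upper bound.}
Condition on a pool with \(g\geq1\) sound candidates. Let \(u\) be the number of
unsound survivors, and let \(X\) be the number of pairs in which an unsound
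survivor beats a sound candidate. We first repeat the count
of~\cite{baselines}. The sound candidates have \(\binom g2+gu-X\) wins in total,
while an unsound winner has at most \(u-1+X\). Failure thus implies
\[
\binom g2+gu-X\leq g(u-1+X),
\qquad\text{that is,}\qquad X\geq g/2 .
\]

Next fix the verdicts and a surviving sound--unsound pair. Lowering each vote's
probability of being correct to \(\tfrac12+\sigma\) can only make a wrong majority
more likely. A sequence with \(i<r/2\) correct votes then has probability
\(2^{-r}\rho^i(1-2\sigma)^{r-2i}\leq2^{-r}\rho^{r/2}\), because
\(1-2\sigma\leq\sqrt\rho\). As \(r\) is odd, there are \(2^{r-1}\) such sequences.
Consequently
\[
\Ebb[X]\leq\tfrac12\,g(k-g)\,t\rho^{r/2}.
\]
For \(g\geq2\), Markov's inequality bounds the failure probability by
\((k-g)t\rho^{r/2}\). For \(g=1\), failure implies \(X\geq1\), and the bound is
\(\tfrac12(k-1)t\rho^{r/2}\). Both are at most \((k-2)t\rho^{r/2}\) when
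\(k\geq3\). Pools with no sound candidate add \(\eprop(k;s)\).

\emph{Lower bound.}
Take a one-step task with \(r=1\) and a fixed pool of \(k-2\) unsound candidates
followed by two sound ones, \(a_1\) and \(a_2\). Thus \(\eprop(k;s)=0\). Let all
critic calls be independent, never reject a sound candidate, and reject an unsound
one with probability \(\beta=\tfrac12\).

Independently of the critics, draw \(J\in\{0,1,2\}\) with
\(\Pbb(J=1)=\Pbb(J=2)=\tfrac12-\sigma\). Let \(a_j\) lose to every unsound survivor
if \(J=j\), and beat all of them otherwise. When \(J\neq0\), let \(a_J\) beat
\(a_{3-J}\). All other votes go to the lower index. Each sound--unsound vote is
correct with probability \(\tfrac12+\sigma\), so Assumption~\ref{ass:id} holds.

Suppose that \(J\neq0\) and exactly one unsound candidate \(b\) survives. Then
\(b\) beats \(a_J\), which beats \(a_{3-J}\), which beats \(b\). Each has one win,
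and the tie goes to \(b\). Hence
\[
\frac{\eloc(s)}{t\,e^{-2\sigma^2}}\;\geq\;(k-2)(1-t)^{k-3}(1-2\sigma).
\]
The right side tends to \(k-2\) as \(m\to\infty\) and \(\sigma\downarrow0\).
\end{proof}

\end{document}
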